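# Recovery of sets with smooth boundaries when the contrast is unknown

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a density on $[0,1]^N$ that takes two values, the larger one on an unknown set whose boundary has a parametrisation of smoothness $\gamma\ge1$. Mammen and Tsybakov found the minimax rate for recovering the set when the contrast $a$ is known, and asked whether it can be attained without knowing $a$. We answer this question for sets whose volume stays away from 1 but may be small. If $\gamma$ is known, the price is an additive term of order $\log n/(na^2)$. This term is unavoidable, so the answer is negative, but it matters only when $na^2$ is at most a power of $\log n$. If $\gamma$ is also unknown, the price can be a power of $n$. Suppose that an estimator is rate optimal for smoothness $\gamma$ at all contrasts. At contrast $n^{-\tau}$, where $(N-1)/(4(\gamma+N-1))<\tau<1/2$, it then cannot beat the rate for smoothness $2\gamma$ by more than a logarithmic factor, however smooth the class of sets. For $\gamma=1$, both the factor 2 and the threshold for $\tau$ are sharp.

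*Key words and phrases.* Set estimation, Dudley classes, adaptation, unknown contrast, minimax lower bounds.

## 1. Introduction

Minimax rates for the estimation of sets were obtained by Korostelev and Tsybakov (1993) for boundary fragments and by Mammen and Tsybakov (1995), hereafter MT, for the larger classes of Dudley (1974). In Model 2 of MT, the density of the observations is proportional to $1/2+a$ on a set $G\subset[0,1]^N$ and to $1/2-a$ elsewhere. When the loss is the volume of the symmetric difference, the optimal rate for smoothness $\gamma$ is
$$r_\gamma(a)=(na^2)^{-\gamma/(\gamma+N-1)}.$$
The estimator of MT maximises a likelihood over a net, and both the likelihood and the net depend on $a$. After their formula (4.4), they ask whether this knowledge can be dispensed with.

Adaptation to the smoothness of a set has since been studied extensively; see Barron, Birgé and Massart (1999), Klemelä (2004) and Tsybakov (2004). Unknown intensities on the two sides of an edge are allowed by Li and Ghosal (2017) and Kim and Ohn (2026). As far as we know, the existing results do not settle the question of MT, in which the contrast and the volume of $G$ may both tend to zero.

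We prove that ignorance of either $a$ or $\gamma$ alone costs nothing once $na^2$ exceeds a power of $\log n$. Below that level, ignorance of $a$ has a price, whose order we determine (Theorems 4.1 and 5.1).

Our main result, Theorem 5.2, is that ignorance of both parameters can cost a power of $n$. Dudley classes contain sets with very thin parts, and randomly tilted thin sheets of high contrast can imitate a smooth region of low contrast, much as hatching imitates grey. For estimators that must be optimal on the Lipschitz class, the resulting obstruction is sharp in both smoothness and contrast (Corollary 5.3).

The closest phenomenon known to us is in Liu and Gao (2019). In pointwise density estimation under arbitrary contamination, one can adapt, up to logarithms, to the smoothness or to the proportion of contamination, but not to both. Our factor 2 comes from the gap between testing and estimation rates [Ingster (1987)], as it does for adaptive confidence balls [Cai and Low (2006), Robins and van der Vaart (2006)]. Here it limits the accuracy of the estimator itself.

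## 2. Classes of regions

Fix $N\ge2$, $L>0$ and a finite atlas of $S^{N-1}$ whose charts are defined on the unit ball of $\mathbb R^{N-1}$ and have bounded derivatives of every order. For $\gamma\ge1$, let $k$ be the largest integer strictly below $\gamma$. Consider the maps $g:S^{N-1}\to[0,1]^N$ whose coordinates have, in each chart, $k$th derivatives that are Hölder with exponent $\gamma-k$ and constant $L$.

Let $G(g)$ consist of the range of $g$ and all points about which $g$ has nonzero winding number. By Hopf's theorem, this agrees with the homotopy definition in MT. The sets $G(g)$ form the class $\mathscr G_\gamma$. We write $\lambda$ for Lebesgue measure, $\|\cdot\|$ for the norm of $L^2([0,1]^N)$, and $d_1(G,G')=\lambda(G\triangle G')$.

For the upper bounds, fix an arbitrary $\bar\gamma\ge1$ and put $\mathscr H_\gamma=\bigcup_{\gamma\le\gamma'\le\bar\gamma}\mathscr G_{\gamma'}$. The first lemma is essentially due to Dudley (1974).

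**Lemma 2.1.** *There is a constant $A=A(N,L,\bar\gamma)$ with the following properties.*

(i) *For $1\le\gamma\le\bar\gamma$ and $0<\varepsilon\le1$, there is a family of at most $\exp(A\varepsilon^{-(N-1)/\gamma})$ pairs $V\subset U\subset[0,1]^N$ with $\lambda(U\setminus V)\le\varepsilon$ such that each $G\in\mathscr H_\gamma$ satisfies $V\subset G\subset U$ for some pair. We call these pairs $\varepsilon$-brackets.*

(ii) *If $G\in\mathscr H_1$ and $[0,1]^N$ is divided into $k^N$ congruent cubes, the cubes meeting $G$ have total volume at most $\lambda(G)+A/k$.*

**Proof.** In each chart, the maps defining $\mathscr H_\gamma$ lie in a Hölder ball of order $\gamma$ whose radius depends only on $N,L,\bar\gamma$. By Kolmogorov and Tikhomirov (1961), they admit an $\varepsilon$-net in the supremum norm with logarithmic cardinality at most $C\varepsilon^{-(N-1)/\gamma}$. The usual construction by piecewise Taylor polynomials gives one constant for all $\gamma\in[1,\bar\gamma]$.

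Let $\sup|g-g'|\le\varepsilon$, and let $W$ be the closed $\varepsilon$-neighbourhood of the range of $g'$. The linear homotopy from $g$ to $g'$ stays in $W$, so
$$G(g')\setminus W\subset G(g)\subset G(g')\cup W.$$
The maps are uniformly Lipschitz, so $\lambda(W)\le C\varepsilon$. This gives (i). The same volume bound gives (ii), since a cube meeting both $G(g)$ and its complement meets the range of $g$. □

The next lemma supplies the sets for the main lower bound. Write points as $(x,y)\in\mathbb R^{N-1}\times\mathbb R$, and let $o$ be the centre of the unit cube.

**Lemma 2.2.** *Let $\varphi_e$ and $\chi_e\ge0$, $e=1,\dots,E$, be smooth functions on $\mathbb R^{N-1}$ that vanish for $|x|\ge1/2$ and have Hölder norms of order $\gamma$ at most $R$. Put*
$$S=\bigcup_e\{(x,y):\varphi_e(x)<y<\varphi_e(x)+\chi_e(x)\}.$$
*If $0<\varrho\le\varrho_0(N,L,\gamma,E,R)$, then $o+\varrho S$ differs from a member of $\mathscr G_\gamma$ by a null set.*

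**Proof.** For $s=(s',s_N)\in S^{N-1}$, let
$$g_e(s)=\bigl(s',\ \varphi_e(s')+\chi_e(s')I(s_N>0)\bigr).$$
This map is smooth because $\chi_e(s')$ vanishes near the equator. Count signed crossings of an upward vertical ray. With a suitable fixed orientation, the winding number of $g_e$ is 1 between the graphs of $\varphi_e$ and $\varphi_e+\chi_e$, and 0 almost everywhere else.

Every $g_e$ fixes $s_0=(1,0,\dots,0)$. Choose disjoint open caps $O_e$ and smooth maps $\pi_e:S^{N-1}\to S^{N-1}$ of degree one that equal $s_0$ outside a compact subset of $O_e$. Put $g=g_e\circ\pi_e$ on $O_e$, and $g=s_0$ elsewhere. The winding number of $g$ is the sum of those of the $g_e$, its range is null, and its Hölder norm is bounded in terms of $N,\gamma,E,R$. Hence $o+\varrho g$ is the required parametrisation for small $\varrho$. □

## 3. The statistical model

We observe independent $X_1,\dots,X_n$ with density
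$$f_{G,a}=\frac{1/2-a+2aI_G}{1/2-a+2a\lambda(G)},\qquad 0<a\le1/2,$$
on $[0,1]^N$. Fix $0<\delta\le1/4$. We call $G$ *admissible at contrast* $a$ if
$$0<\lambda(G)\le1-\delta,\qquad 1/2-a+2a\lambda(G)\ge\delta. \tag{3.1}$$
The second condition is automatic for $a\le1/4$, and for $a=1/2$ it is the condition $\lambda(G)\ge\delta$ of MT. The first corresponds to their condition (4.1). Without it, a nearly empty set and a nearly full set could not be told apart.

The density can be written as
$$f_{G,a}=1+\theta\,(I_G-\lambda(G)),$$
where $\theta$ is the height of its jump. Under (3.1), we have $2a\le\theta\le2a/\delta$ and $f_{G,a}\le1/\delta$. The excess probability of a set $S\subset[0,1]^N$ is
$$\Delta(S)=P_{G,a}(X_1\in S)-\lambda(S)=\theta\{\lambda(S\cap G)-\lambda(S)\lambda(G)\}. \tag{3.2}$$

Fix $q>0$. The maximal risk of a set-valued estimator is
$$R_n(\hat G_n;\gamma,a)=\sup_G\bigl\{E_{G,a}\,d_1^q(\hat G_n,G)\bigr\}^{1/q},$$
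where the supremum is over all $G\in\mathscr G_\gamma$ admissible at contrast $a$. Unless stated otherwise, estimators may not depend on $a$. We write $\nu=na^2$ and assume $n\ge3$.

## 4. Upper risk bounds

In this section, constants depend only on $N,L,\bar\gamma,\delta,q$, and in Theorem 4.3 also on $\tau$. The first result concerns known smoothness.

**Theorem 4.1.** *For each $\gamma\in[1,\bar\gamma]$ there is an estimator $G_n^*$ such that, for all $0<a\le1/2$,*
$$R_n(G_n^*;\gamma,a)\le C\Bigl\{r_\gamma(a)+\frac{\log n}{na^2}\Bigr\}. \tag{4.1}$$

The rate of MT is therefore attained whenever $na^2\ge(\log n)^{1+\gamma/(N-1)}$. The next two results concern unknown smoothness.

**Theorem 4.2.** *There is an estimator $G_n^*$ such that, for all $\gamma\in[1,\bar\gamma]$ and all $0<a\le1/2$,*
$$R_n(G_n^*;\gamma,a)\le C\Bigl\{r_\gamma(a)+\Bigl(\frac{\log n}{na^2}\Bigr)^{2/(N+1)}\Bigr\}. \tag{4.2}$$

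**Theorem 4.3.** *Let $\gamma\in(1,\bar\gamma]$ and $0<\tau<(N-1)/(4N)$. There is an estimator $G_n^*$ such that, for all $n^{-\tau}\le a\le1/2$,*
$$R_n(G_n^*;1,a)\le Cr_1(a)\quad\text{and}\quad R_n(G_n^*;\gamma,a)\le Cr_\gamma(a).$$

All three estimators have the same form. The first half of the sample gives a pilot set $B$ and a pilot jump $t$. The second half is used to check that the excess probability of $B$ is not carried by a much smaller set. We return $B$ if the check is passed, and the empty set otherwise. It suffices to define the procedure for large $n$.

*The pilot.* Put $J=\lceil\log_2n\rceil$. For integers $0\le i\le(\bar\gamma-1)J$ and $0\le j\le J$, let $\mathscr N_{ij}$ be a smallest $2^{-j}$-net in $d_1$ of the class
$$\{G\in\mathscr H_{1+i/J}:0<\lambda(G)\le1-\delta\},$$
consisting of members of that class. For $B$ in one of these nets, put
$$\ell(B)=\min\{\log\operatorname{card}\mathscr N_{ij}:B\in\mathscr N_{ij}\}+(q+2)\log n.$$
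The candidate functions are $g_{B,t}=1+t(I_B-\lambda(B))$, where $t\in(0,1/\delta]$ is a multiple of $1/n$. With $n_1=\lfloor n/2\rfloor$, the pilot $(B,t)$ minimises
$$\|g_{B,t}\|^2-\frac2{n_1}\sum_{i\le n_1}g_{B,t}(X_i)+\frac{C_0\ell(B)}{n_1},$$
where $C_0$ is the constant of Lemma A.1 for $b=1+1/\delta$.

*The checks.* Put
$$v=\lambda(B),\qquad \mu=\delta tv/16,\qquad \varepsilon_0=2^{-12}\delta^2/(1+A).$$
Let $\hat\Delta(S)$ be the relative frequency of $S$ in the second half of the sample, minus $\lambda(S)$. Each check requires
$$nt^2v\ge K_0w(v) \tag{4.3}$$
and
$$\hat\Delta(B)\ge3\mu, \tag{4.4}$$
together with one further condition. Here $K_0$ is a large constant, and $w$ is specified below.

The *scan check* for smoothness $\gamma$ uses $w(v)=v^{-(N-1)/\gamma}+\log n$. Let $\mathscr U$ consist of those upper sets of the $\varepsilon_0v$-brackets for $\mathscr H_\gamma$ whose volume is at most $2\varepsilon_0v$. The further condition is that $\hat\Delta(U)\le\mu/2$ for all $U\in\mathscr U$.

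The *quadratic check* uses $w(v)=v^{-(N-1)/2}\log n$. Divide the unit cube into $k^N$ congruent cubes, where $k=\lceil1/(\varepsilon_0v)\rceil$, and let $S_1,\dots,S_D$ be those meeting $B$. We estimate
$$Q=\sum_{i=1}^D\Delta(S_i)^2/\lambda(S_i).$$
Divide the second half of the sample into $\lceil8q\log n\rceil$ pairs of blocks, each block of size $n'\asymp n/\log n$. For each pair, compute $\sum_i\Delta'(S_i)\Delta''(S_i)/\lambda(S_i)$, where $\Delta'$ and $\Delta''$ are the empirical excesses in its two blocks. Let $\hat Q$ be a median of these values. The further condition is $\hat Q\le20t^2v$.

Theorem 4.1 uses the scan check, and Theorem 4.2 uses the quadratic check. Theorem 4.3 uses the scan check for $\gamma$ when $v\le n^{-1/N}$, and the quadratic check otherwise.

**Remark 1.** As in MT, the nets are exponentially large. We make no claim of computational efficiency.

**Lemma 4.4.** *Fix a value $(B,t)$ of the pilot and an admissible $G$. Assume $G\in\mathscr H_\gamma$ for the scan check, and $G\in\mathscr H_1$ for the quadratic check. If $K_0$ is large enough, each of the following holds with probability $1-O(n^{-q})$.*

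(a) *If (4.3) holds, $t/2\le\theta\le2t$ and $d_1(B,G)\le\varepsilon_0v$, the check is passed.*

(b) *If $\lambda(G)\le\varepsilon_0v$, the check is failed.*

**Proof.** We may assume (4.3) in both cases. If $\lambda(S)\le v$, Bernstein's inequality gives
$$P\{|\hat\Delta(S)-\Delta(S)|>\mu/4\}\le2\exp(-cnt^2v).$$
By (4.3) and Lemma 2.1(i), outside an event of probability $O(n^{-q})$ this deviation is at most $\mu/4$ for $S=B$ and, in the scan check, for all $S\in\mathscr U$. We work outside that event.

In case (a), (3.2) gives $\Delta(B)\ge\theta v(\delta-\varepsilon_0)\ge4\mu$, so (4.4) holds. In case (b), we may assume $\Delta(B)\ge2\mu$, since otherwise (4.4) fails. Then (3.2) shows that
$$\Delta(U)\ge\Delta(B)\ge2\mu\quad\text{whenever }U\supset B\cap G\text{ and }\lambda(U)\le v. \tag{4.5}$$

Consider the scan check. In case (a), every $U\in\mathscr U$ satisfies $\Delta(U)\le\theta\lambda(U)\le4\varepsilon_0tv\le\mu/4$, so the check is passed. In case (b), some $U\in\mathscr U$ contains $G$, and the check is failed by (4.5).

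Consider the quadratic check. In case (a),
$$Q\le\|f_{G,a}-1\|^2\le\theta^2\lambda(G)\le8t^2v.$$
In case (b), let $U$ be the union of those $S_i$ that meet $G$. By Lemma 2.1(ii), $\lambda(U)\le(1+A)\varepsilon_0v$. The Cauchy–Schwarz inequality and (4.5) give
$$Q\ge\frac{\Delta(U)^2}{\lambda(U)}\ge\frac{4\mu^2}{(1+A)\varepsilon_0v}=64t^2v.$$
It therefore suffices to show that, with probability at least $1-n^{-q}$,
$$|\hat Q-Q|\le Q/2+t^2v. \tag{4.6}$$

The vector with coordinates $\Delta'(S_i)/\sqrt{\lambda(S_i)}$ has covariance matrix at most $(\delta n')^{-1}$ times the identity. Thus the statistic from one pair of blocks has mean $Q$ and variance at most
$$\frac{2Q}{\delta n'}+\frac D{(\delta n')^2}.$$
Lemma 2.1(ii), applied to $B$, gives $D\le Cv^{-(N-1)}$. Hence (4.3) implies $n't^2v\ge cK_0\sqrt D$. For large $K_0$, Chebyshev's inequality shows that the statistic from one pair violates the bound in (4.6) with probability at most $1/4$. Hoeffding's inequality then gives (4.6) for the median. □

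**Proof of Theorems 4.1 and 4.2.** Let $\psi$ be the expression in braces in (4.1) or (4.2), respectively. We may assume $\psi\le1$. In both cases,
$$\psi\ge r_\gamma(a)+\frac{\log n}\nu\ge\frac1n,\qquad \nu\psi\ge\frac{w(\psi)}2. \tag{4.7}$$

Write $r=r_\gamma(a)$. Choose $i=\lfloor(\gamma-1)J\rfloor$ and $j$ such that $2^{-j}\le r<2^{1-j}$. The net $\mathscr N_{ij}$ contains a set $B_0$ with $d_1(B_0,G)\le r$. Since $0\le\gamma-(1+i/J)\le1/J$ and $j\le J$,
$$\ell(B_0)\le C(r^{-(N-1)/\gamma}+\log n)=C(\nu r+\log n).$$
Round $\theta$ down to a grid value $t_0$. Then $\|g_{B_0,t_0}-f_{G,a}\|\le\theta\sqrt r+1/n$. The sum of $e^{-\ell}$ over all candidates is $O(n^{-q})$. By Lemma A.1, with probability $1-O(n^{-q})$ the pilot satisfies
$$\|g_{B,t}-f_{G,a}\|^2\le C\theta^2\psi.$$

Put $u=\theta I_G-tI_B$ and $\bar u=\int u$. The left side of the last display is $\|u-\bar u\|^2$. Now $u\le0$ off $G$ and $u\ge0$ off $B$, and both complements have volume at least $\delta$. Hence $\delta\bar u^2\le\|u-\bar u\|^2$, and
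$$\|\theta I_G-tI_B\|^2\le C_1\theta^2\psi. \tag{4.8}$$

Let $K$ be a large constant, and suppose first that $\lambda(G)\ge K\psi$. On $G$ we have $|u|\ge\min(\theta,|\theta-t|)$. So (4.8) forces $|t-\theta|\le\theta/4$, and then $d_1(B,G)\le4C_1\psi$. For large $K$, it follows that $t\ge a$, $v\ge K\psi/2$ and $d_1(B,G)\le\varepsilon_0v$. Since $w$ is decreasing, (4.7) gives
$$nt^2v\ge K\nu\psi/2\ge K_0w(v).$$
By Lemma 4.4(a), the estimator returns $B$ with probability $1-O(n^{-q})$, and its error is then at most $4C_1\psi$.

Suppose next that $\lambda(G)<K\psi$. Returning the empty set costs less than $K\psi$. By Lemma 4.4(b), apart from an event of probability $O(n^{-q})$, the set $B$ is returned only if $v<\lambda(G)/\varepsilon_0$. Its error is then at most $(1+1/\varepsilon_0)K\psi$.

In both cases, the error is at most $C\psi$ with probability $1-O(n^{-q})$. Since $d_1\le1$ and $\psi\ge1/n$, the risk bounds follow. □

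**Proof of Theorem 4.3.** Repeat the preceding proof with $\psi$ as in (4.1), for smoothness 1 or $\gamma$. The logarithmic term is now negligible. If $t\ge a\ge n^{-\tau}$ and $v>n^{-1/N}$, then
$$nt^2v^{(N+1)/2}\ge n^{(N-1)/(2N)-2\tau}\ge K_0\log n$$
for large $n$. Thus (4.3) holds for the quadratic check whenever the proof needs it.

For $G\in\mathscr G_\gamma$, Lemma 4.4 applies to both checks, and nothing else changes. For $G\in\mathscr G_1$, we have $\psi\ge n^{-1/N}$. If $\lambda(G)\ge K\psi$, then $v>n^{-1/N}$ and the quadratic check is used. If $\lambda(G)<K\psi$ and the scan check is used, then $v\le\psi$, so either outcome has error at most $(K+1)\psi$. □

**Remark 2.** If $a$ is known, (4.1) can be attained for all $\gamma\in[1,\bar\gamma]$ at once. Return $B$ if $t\ge a$, and the empty set otherwise. In the first case $|u|\ge\delta\theta/2$ on $B\triangle G$, and in the second $|u|\ge\theta/2$ on $G$, so (4.8) gives the bound. Likewise, if $\lambda(G)$ is bounded away from zero, the pilot set alone attains (4.1) without knowledge of $a$ or $\gamma$. The polynomial loss below thus requires unknown contrast, unknown smoothness and small sets together.

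## 5. Lower bounds for adaptive estimators

We first show that the second term of (4.1) is needed throughout the range in which it dominates. The proof is a constrained risk argument of the type introduced by Lepski (1990) and Brown and Low (1996).

**Theorem 5.1.** *Let $\gamma\ge1$ and $a_n,b_n\in(0,1/4]$, with $na_n^2\le(\log n)^{1+\gamma/(N-1)}$. Suppose that $R_n(\hat G_n;\gamma,b_n)=O(n^{-\epsilon})$ for some $\epsilon>0$. Then, for some $c>0$ and all large $n$,*
$$R_n(\hat G_n;\gamma,a_n)\ge c\min\Bigl\{1,\frac{\log n}{na_n^2}\Bigr\}.$$

**Proof.** All sufficiently small balls centred at $o$ belong to $\mathscr G_\gamma$ and are admissible. If such a ball shrinks to a point with $n$ fixed, the law of the sample converges in total variation to the law $P_0$ of a uniform sample. The hypothesis therefore gives $E_0\lambda^q(\hat G_n)=O(n^{-q\epsilon})$.

Now let $G$ be the ball of volume $v=c_1\min\{1,\log n/(na_n^2)\}$, where $c_1$ is small and $64c_1<q\epsilon/2$. Let $\Omega$ be the event $\lambda(\hat G_n)\ge v/2$. Since $1/v$ is at most a power of $\log n$, Markov's inequality gives $P_0(\Omega)\le n^{-q\epsilon/2}$ for large $n$. Also, $\int f_{G,a_n}^2\le1+64a_n^2v$. By the Cauchy–Schwarz inequality,
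$$P_{G,a_n}(\Omega)^2\le P_0(\Omega)\exp(64na_n^2v)\le n^{64c_1-q\epsilon/2}\to0.$$
Off $\Omega$, we have $d_1(\hat G_n,G)\ge v/2$. □

In particular, take $b_n=n^{-1/4}$ and $a_n=(\log n/n)^{1/2}$. Both sequences, and the sets just used, are covered by Theorem 4.1(ii) of MT. An estimator attaining their rate along $b_n$ is not even uniformly consistent along $a_n$. The answer to their question is therefore negative.

We turn to the main result.

**Theorem 5.2.** *Let $\gamma,\gamma'\ge1$ and $a_n=n^{-\tau}$, where*
$$\frac{N-1}{4(\gamma+N-1)}<\tau<\frac12. \tag{5.1}$$
*Put $\sigma_n=(na_n^2\log n)^{-2\gamma/(2\gamma+N-1)}$. There are constants $c,\epsilon>0$ and a sequence $b_n\to0$ such that, for large $n$, we have $b_n\ge a_n$,*
$$r_\gamma(b_n)\le n^{-\epsilon}\sigma_n, \tag{5.2}$$
*and every estimator satisfies*
$$\max\Bigl\{\sup_{G\in\mathscr G_{\gamma'}}P_{G,a_n}\bigl(d_1(\hat G_n,G)\ge c\sigma_n\bigr),\ \sup_{G\in\mathscr G_\gamma}P_{G,b_n}\bigl(d_1(\hat G_n,G)\ge c\sigma_n\bigr)\Bigr\}\ge\frac14. \tag{5.3}$$
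*The suprema are over admissible sets.*

If an estimator is rate optimal on $\mathscr G_\gamma$ at contrast $b_n$, the second supremum tends to zero by (5.2) and Markov's inequality. Its risk on $\mathscr G_{\gamma'}$ at contrast $a_n$ is then at least of order $\sigma_n$. For $\gamma'>2\gamma$, this exceeds $r_{\gamma'}(a_n)$ by a power of $n$.

**Proof.** We divide a smooth lens into cells, slice each cell into $m$ layers with a random tilt, and keep one layer per cell. After the contrast is raised by a factor of about $m$, the average density is exactly that of the full lens. The tilts make the fluctuations about this average undetectable.

*Step 1: parameters.* Write $\nu=na_n^2$, $\sigma=\sigma_n$, $h=\sigma^{1/\gamma}$ and $M=h^{-(N-1)}$. Then
$$\nu\sigma=M^{1/2}/\log n. \tag{5.4}$$
Up to logarithmic factors, $M^{1/4}a_n$ is $n$ raised to the power
$$\frac{(1-2\tau)(N-1)}{2(2\gamma+N-1)}-\tau,$$
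which is negative by (5.1). We can therefore choose $\alpha\in(1/4,1/2]$ such that $m=\lceil M^\alpha\rceil$ satisfies $ma_n\to0$.

With $\kappa(a)=4a/(1-2a)$, we have
$$f_{G,a}=\frac{1+\kappa(a)I_G}{1+\kappa(a)\lambda(G)}.$$
Put $\kappa=\kappa(a_n)$, and define $b_n$ by $\kappa(b_n)=m\kappa$. Then $b_n\sim ma_n\to0$. By (5.4),
$$\Bigl(\frac{\sigma}{r_\gamma(b_n)}\Bigr)^{(\gamma+N-1)/\gamma}=\frac{nb_n^2\sigma}M\sim\frac{M^{2\alpha-1/2}}{\log n}.$$
The right side grows as a power of $n$, which proves (5.2).

*Step 2: the sets.* Fix a smooth function $\eta:\mathbb R^{N-1}\to[0,1]$, not identically zero, that vanishes for $|x|\ge1/2$. Fix also a smooth $\phi\ge0$, supported in $(-1,1)^{N-1}$, whose integer translates sum to 1. For $i\in\mathbb Z^{N-1}$, put
$$p_i(x)=\sigma\eta(x)\phi(x/h-i).$$
We keep only the $O(M)$ indices for which $p_i$ is not identically zero.

Divide these indices into $2^{N-1}$ classes according to the parities of their coordinates, and order the classes. Within a class, the $p_i$ have disjoint supports. Let $F_e$ be the sum of all $p_i$ in the classes preceding class $e$. For $i$ in class $e$, define
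$$T_i=\{(x,y):F_e(x)<y<F_e(x)+p_i(x)\}.$$
Up to a null set, these cells partition the lens $\Lambda=\{(x,y):0<y<\sigma\eta(x)\}$. Moreover, $\lambda(T_i)\le\sigma/M$.

Let $l_i(x)=(x_1-\bar x_i)/(2h)$, with $\bar x_i$ chosen so that $\int l_ip_i=0$. Then $|l_i|\le1$ on the support of $p_i$. For $u\in[-1,1]$ and $z\in[0,1]$, put
$$H_{i,u}(x,z)=z+\tfrac12u\,l_i(x)\,z(1-z).$$
For $x$ in the support of $p_i$, this is an increasing bijection of $[0,1]$ in $z$, with derivative in $[1/2,3/2]$. Hence, for each $u$, the layers
$$T_i(u,j)=\Bigl\{(x,y)\in T_i:\ H_{i,u}\Bigl(x,\frac{j-1}m\Bigr)<\frac{y-F_e(x)}{p_i(x)}<H_{i,u}\Bigl(x,\frac jm\Bigr)\Bigr\},$$
$j=1,\dots,m$, partition $T_i$ up to a null set. Because $\int l_ip_i=0$, every layer has volume exactly $\lambda(T_i)/m$.

Let $\omega=(u_i,z_i)_i$ consist of independent uniform points of $[-1,1]\times(0,1]$. Define
$$W_i=T_i(u_i,\lceil mz_i\rceil),\qquad G_0=o+\varrho\Lambda,\qquad G_\omega=o+\varrho\bigcup_iW_i.$$

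The union of the $W_i$ in one class is the region between two graphs, each of the form
$$F_e+\sum_ip_iH_{i,u_i}(\cdot,\zeta_i),\qquad \zeta_i\in[0,1].$$
Their derivatives of order $k\le\lceil\gamma\rceil$ are bounded by $C\sigma h^{-k}$, uniformly in $\omega$ and $m$. Since $\sigma=h^\gamma$, their Hölder norms of order $\gamma$ are bounded. The function $\sigma\eta$ has bounded Hölder norm of order $\gamma'$.

By Lemma 2.2, for every sufficiently small fixed $\varrho$ we have $G_0\in\mathscr G_{\gamma'}$ and $G_\omega\in\mathscr G_\gamma$ up to null sets, which affect neither the model nor the loss. For large $n$, these sets are admissible. They satisfy
$$G_\omega\subset G_0,\qquad \lambda(G_\omega)=\lambda(G_0)/m,\qquad \lambda(G_0)=\varrho^N\sigma\int\eta. \tag{5.5}$$

*Step 3: overlaps.* Let $\omega'$ be an independent copy of $\omega$, with layers $W_i'$, and put
$$\xi_i=m^2\lambda(W_i\cap W_i')-\lambda(T_i).$$
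The $\xi_i$ are independent. Almost every point of $T_i$ belongs to $W_i$ with probability $1/m$, so $E\xi_i=0$. Also, $|\xi_i|\le m\sigma/M$. We claim that
$$E\xi_i^2\le C(\sigma/M)^2\log^2m. \tag{5.6}$$
To prove this, we sort intersections by angle, as in Córdoba's (1977) estimate for thin rectangles.

Drop the index on $u_i,z_i$, and put $\beta=\{uz(1-z)-u'z'(1-z')\}/2$. If $W_i$ and $W_i'$ meet above $x$, then $|H_{i,u}(x,z)-H_{i,u'}(x,z')|\le3/m$. This means that $l_i(x)$ belongs to
$$S=\{s\in[-1,1]:|z-z'+\beta s|\le3/m\}.$$
A layer has thickness at most $3\sigma/(2m)$. Writing $|S|$ for the length of $S$, we obtain
$$\lambda(W_i\cap W_i')\le\frac{C\sigma}{mM}|S|. \tag{5.7}$$

Let $\beta^*=\max(|\beta|,1/m)$, so that $1/m\le\beta^*\le1$. Then $|S|\le6/(m\beta^*)$, and $S$ is empty unless $|z-z'|\le4\beta^*$. Given $z,z',u'$, the variable $\beta$ is uniform on an interval of length $z(1-z)$. Hence, for $r\ge1/m$,
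$$P(\beta^*\le r,\ |z-z'|\le4r)\le8r\int_0^1\min\Bigl\{1,\frac{2r}{z(1-z)}\Bigr\}dz\le Cr^2\log m.$$
Each of the $O(\log m)$ dyadic ranges $r/2<\beta^*\le r$ thus contributes at most $Cm^{-2}\log m$ to $E|S|^2$. So $E|S|^2\le Cm^{-2}\log^2m$. Together with (5.7), this proves (5.6).

*Step 4: indistinguishability.* Let $f_0=f_{G_0,a_n}$ and $f_\omega=f_{G_\omega,b_n}$. By (5.5), they have the same normalising constant $Z=1+\kappa\lambda(G_0)$. Thus $f_\omega-f_0=\kappa(mI_{G_\omega}-I_{G_0})/Z$, and
$$\int\frac{f_\omega f_{\omega'}}{f_0}=1+\frac{s_n}n\sum_i\xi_i,\qquad s_n=\frac{n\kappa^2\varrho^N}{Z(1+\kappa)}\le64\varrho^N\nu.$$
By (5.4), $|s_n\xi_i|\le Cm/(M^{1/2}\log n)$, which is at most 1 for large $n$.

Let $\bar P$ be the average of $P_{G_\omega,b_n}$ over $\omega$. Using $e^x\le1+x+x^2$ for $|x|\le1$, and then (5.6) and (5.4), we get
$$1+\chi^2(\bar P,P_{G_0,a_n})=E\Bigl(\int\frac{f_\omega f_{\omega'}}{f_0}\Bigr)^n\le\prod_iEe^{s_n\xi_i}\le\exp\Bigl(C\varrho^{2N}\frac{\log^2m}{\log^2n}\Bigr).$$
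Here $C$ does not depend on $\varrho$, and $m\le n$ for large $n$. For a small enough fixed $\varrho$, the right side is at most 2. The total variation distance between $\bar P$ and $P_{G_0,a_n}$ is then at most $1/2$.

Let $\Omega$ be the event $d_1(\hat G_n,G_0)<\lambda(G_0)/4$. We have
$$P_{G_0,a_n}(\Omega^c)+\bar P(\Omega)\ge1/2.$$
On $\Omega$, (5.5) and $m\ge2$ give $d_1(\hat G_n,G_\omega)\ge\lambda(G_0)/4$ for every $\omega$. This proves (5.3). □

**Remark 3.** For a planar example, ignore logarithms and take $\gamma=1$, $\gamma'=5$, $\tau=1/4$ and $\alpha=1/2$. The two contrasts are $n^{-1/4}$ and $n^{-1/12}$. Each of the two problems can be solved separately at rate $n^{-5/12}$. Yet every estimator has risk at least of order $n^{-1/3}$ in one of them.

Combining Theorems 4.2 and 4.3 with Theorem 5.2, applied with lower smoothness 1, gives the following description.

**Corollary 5.3.** *Let $\gamma>1$ and $0<\tau<1/2$. Consider estimators that attain, up to a constant, both the rate $r_1(a)$ on $\mathscr G_1$ and the rate $r_\gamma(a)$ on $\mathscr G_\gamma$, uniformly over admissible sets and $n^{-\tau}\le a\le1/2$.*

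(i) *Such estimators exist if $\gamma<2$ or $\tau<(N-1)/(4N)$.*

(ii) *They do not exist if $\gamma>2$ and $\tau>(N-1)/(4N)$. In this case, among the estimators meeting the requirement on $\mathscr G_1$, the best rate on $\mathscr G_\gamma$ at $a=n^{-\tau}$ is $(na^2)^{-2/(N+1)}$, up to logarithmic factors.*

**Remark 4.** We have not settled the boundary between cases (i) and (ii), or the power of the logarithm in (ii). Theorem 5.2 holds for every lower smoothness $\gamma\ge1$, but we have proved its factor 2 to be sharp only for $\gamma=1$.

## Appendix

The following is an elementary form of the oracle inequality for penalised least squares; compare Barron, Birgé and Massart (1999).

**Lemma A.1.** *Let $X_1,\dots,X_k$ be independent with density $f\le b$ on $[0,1]^N$, and let $P_k$ be their empirical measure. Consider a finite family of functions $g$ with $|g|\le b$ and weights $\ell(g)>0$. There is a constant $C_0=C_0(b)$ such that any minimiser $\hat g$ of $\|g\|^2-2P_kg+C_0\ell(g)/k$ satisfies*
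$$\|\hat g-f\|^2\le\min_g\bigl\{3\|g-f\|^2+4C_0\ell(g)/k\bigr\}$$
*with probability at least $1-2\sum_ge^{-\ell(g)}$.*

**Proof.** The variable $(g-f)(X_1)$ is bounded by $2b$ and has variance at most $b\|g-f\|^2$. By Bernstein's inequality and a union bound, with the stated probability,
$$2|(P_k-P)(g-f)|\le\tfrac12\|g-f\|^2+C_0\ell(g)/k$$
for all $g$. Up to a term not depending on $g$, the criterion equals
$$\|g-f\|^2-2(P_k-P)(g-f)+C_0\ell(g)/k.$$
This lies between $\frac12\|g-f\|^2$ and $\frac32\|g-f\|^2+2C_0\ell(g)/k$. Comparing its values at $\hat g$ and $g$ proves the lemma. □
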